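# An Intrinsic Momentum Method with a Nonlocal Square-Root Rate for Preconditioned Eigenvalue and Trace Ratio Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study trace ratio maximization on the Stiefel manifold. Its one-column case is the symmetric definite eigenvalue problem with an arbitrary positive definite preconditioner. From the inverse QR retraction we derive a two-point Rayleigh quotient and use it as the shift in a three-term momentum recurrence. Let $\kappa$ be the condition number after preconditioning, and let $\lambda_1<\lambda_2$ be the two smallest eigenvalues. With parameters tuned to constant-factor bounds on $\kappa$, $\lambda_1$ and the gap, the error decays geometrically on the time scale $\sqrt{\kappa/(1-\lambda_1/\lambda_2)}$, without inner iterations or restarts. The bound is nonasymptotic and holds for every starting vector with Rayleigh quotient below $\lambda_2$. If a number between $\lambda_1$ and $\lambda_2$ is supplied, it holds for every starting vector outside one hyperplane, after a delay that is logarithmic in the distance to that hyperplane. For several columns, we prove the corresponding bound for every start whose trace ratio exceeds the second critical value.

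**Keywords:** Riemannian optimization; Stiefel manifold; inverse retraction; preconditioned eigensolver; trace ratio; acceleration

**MSC:** 65F15; 65K05; 90C26

## 1. Introduction

This paper is concerned with the trace ratio problem

$$\max_{X\in St(n,p)}\ \rho(X)=\frac{\operatorname{tr}(X^TAX)}{\operatorname{tr}(X^TBX)},\qquad St(n,p)=\{X\in\mathbb R^{n\times p}\mid X^TX=I_p\},\tag{1}$$

where $1\le p<n$ and the symmetric matrices $A,B$ satisfy

$$\kappa^{-1}I\preceq B\preceq I,\qquad 0\preceq A\preceq B.\tag{2}$$

Any symmetric pair with $B\succ0$ takes this form after scaling and adding a multiple of $B$ to $A$. Problem (1) occurs in dimension reduction [2], and $B=I$ gives the dominant eigenspace problem. The case $p=1$ contains the computation of the smallest eigenvalue of a positive definite pencil $Su=\lambda Mu$ with a preconditioner $K$ such that $\kappa^{-1}K\preceq S\preceq K$.

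The basic theorem for the last problem is due to Knyazev and Neymeyr [3]. If the initial Rayleigh quotient is below $\lambda_2$, preconditioned inverse iteration converges on the time scale $1/\xi$, where $\xi=(1-\lambda_1/\lambda_2)/\kappa$. Three-term recurrences are much faster in practice. Knyazev [4] observed that his method LOBPCG behaves like linear conjugate gradients, whose factor is

$$q=\frac{1-\sqrt\xi}{1+\sqrt\xi}.\tag{3}$$

It is natural to ask whether some three-term recurrence has the time scale $1/\sqrt\xi$ under the starting condition of [3].

Shao and Chen [5] and Shao, Chen and Bai [6] proved accelerated rates for preconditioned short recurrences, but only in a small neighborhood of the eigenvector. Alimisis et al. [7] relaxed the starting condition without acceleration. Square-root dependence is available from methods that nest an inner iteration inside an outer one [8,9], and Baker and Pollock [10] added momentum to the method of [8]. Without a preconditioner, Chebyshev-type momentum is accelerated [11]. So is a Nesterov-type method on the Grassmann manifold, when started within a distance of order $\mathrm{gap}^{3/4}$ of the solution [12].

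Our starting point is the work of Mei [1], who used the inverse QR retraction [13] as a vector transport in a conjugate gradient method; see also Zhu and Sato [14]. Mei's convergence proof uses this transport only through a bound on its norm. We show that, suitably normalized, it has an exact symmetry that answers the question above. Our contributions are as follows.

(i) We construct a two-point quotient for (1). Once it reaches a prescribed floor, it never decreases along our recurrence, whatever the momentum parameter in $[0,1)$ (Theorem 1).

(ii) For tuned parameters, we prove a nonasymptotic square-root rate from every start above the second critical value (Theorem 3). For $p=1$, a floor between the first two critical values extends this to every start outside a hyperplane. To our knowledge, this is the first such bound for a preconditioned eigensolver without inner iterations.

(iii) Under the same starting conditions, a second choice of parameters gives the asymptotic factor (3), with $\xi$ as in Assumption 1 (Theorem 2).

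Several ingredients are borrowed. The momentum is Polyak's [15]. For $p=1$, a fixed shift and no damping, our recurrence is Ragnisco's discrete Neumann system [16]. The quantities $E$ and $F$ below are versions of its energy and of an Uhlenbeck integral [17]; see [18] for Neumann systems on Stiefel manifolds. Modified energies were used for the heavy-ball method on quadratics in [19]. The function $\phi$ is standard for (1) [2], and the sphere defined by the preconditioner appears in [5,7]. Testing the gradient against a vector pointing to the solution follows [20].

Section 2 fixes the notation, Section 3 presents the method, and Section 4 analyzes it. Section 5 treats preconditioned eigenvalue problems, and Section 6 concludes.

## 2. Notation and Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $[C,D]=CD-DC$. A matrix $Z$ is *horizontal* at $X$ if $X^TZ=0$. For such $Z$, put $\Omega(X,Z)=ZX^T-XZ^T$.

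Let $Z$ be horizontal at $X$, and let $X+Z=YR$ be the QR decomposition in which $R$ has positive diagonal. Then $X^TY=R^{-1}$, so
$$H=XR^T-Y=X(Y^TX)^{-1}-Y$$
is horizontal at $Y$. If $\mathcal T$ is the transport $\mathcal T_Y(X)$ of [1], then $H=(Y+\mathcal T)(I+Y^T\mathcal T)^{-1}-Y$. For $p=1$ the two coincide. The symmetry that we need is

$$(X+Z)X^T=YRX^T=\big[(Y+H)Y^T\big]^T.\tag{4}$$

It implies $\|H\|=\|Z\|$ and $\Omega(Y,H)=-\Omega(X,Z)$.

Fix a step length $\tau\in(0,2)$. Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $C_\mu=\tau(A-\mu B)$. By (2), $\nu_1-\nu_n\le\tau$ for $\mu\in[0,1]$. Put
$$\phi(\mu)=\nu_1+\dots+\nu_p,\qquad\delta(\mu)=\nu_p-\nu_{p+1},\qquad\psi(\mu)=\phi(\mu)-\delta(\mu).$$
By Weyl's inequalities, $\phi$ and $\psi$ decrease at rates between $\tau p/\kappa$ and $\tau p$. Their respective zeros $\rho_1\ge\rho_2$ lie in $[0,1]$.

By Ky Fan's theorem, $\rho_1$ is the optimal value of (1). A point $X$ is critical exactly when its range is invariant under $C_{\rho(X)}$, so $\rho_2$ is the second critical value, counted with multiplicity. For $p=1$, these are the two largest eigenvalues of the pencil $(A,B)$. We have

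$$\begin{aligned}\tau p(\rho_1-\mu)/\kappa\le\phi(\mu)&\le\tau p(\rho_1-\mu)&&(\mu\le\rho_1),\\ \delta(\mu)&\ge\max\{\phi(\mu),\ \tau p(\rho_1-\rho_2)/\kappa\}&&(\rho_2\le\mu\le\rho_1).\end{aligned}\tag{5}$$

Given $\mu\in[0,1]$, let $X_*\in St(n,p)$ consist of eigenvectors for $\nu_1,\dots,\nu_p$, and put $P_*=X_*X_*^T$. Given also $X\in St(n,p)$, let $\theta_i$ be the principal angles between the ranges of $X$ and $X_*$, and put
$$P=XX^T,\qquad s_i=\sin^2\theta_i,\qquad y=|\det X_*^TX|=\prod_i\cos\theta_i,\qquad b=\operatorname{tr}(X^TBX),$$
$$c=\operatorname{tr}(X^TC_\mu X),\qquad e=\phi(\mu)-c,\qquad G=(I-P)C_\mu X.$$
Note that $\Omega(X,G)=[C_\mu,P]$.

**Lemma 1.** *We have $e\ge\delta\sum_i s_i$ and $\|G\|^2\le\tau\big(e-\delta\sum_i s_i^2\big)$.*

**Proof.** Write $C_\mu=\nu_{p+1}I+\delta P_*+C_+-C_-$, where $C_+\succeq0$ is supported on the range of $P_*$ and $C_-\succeq0$ on its kernel. Then $\delta+\|C_+\|_2+\|C_-\|_2\le\tau$. With $e_+=\operatorname{tr}C_+(I-P)$ and $e_-=\operatorname{tr}C_-P$, we have $e=\delta\sum s_i+e_++e_-$. Since $\|(I-P)P_*X\|^2=\sum s_i(1-s_i)$,
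$$\|G\|\le\delta\Big(\sum s_i(1-s_i)\Big)^{1/2}+(\|C_+\|_2e_+)^{1/2}+(\|C_-\|_2e_-)^{1/2}.$$
The Cauchy–Schwarz inequality completes the proof. □

## 3. An Intrinsic Riemannian Momentum Method

For $Z$ horizontal at $X$, put $\Pi=(X+Z)X^T$ and define

$$E(X,Z;\mu)=\|\Pi\|^2-p-2\operatorname{tr}(C_\mu\Pi)=\|Z-G\|^2-\|G\|^2-2c.\tag{6}$$

By (4), a step has the same energy when viewed from either end: $E(X,Z;\mu)=E(Y,H;\mu)$. By Lemma 1, for $\mu\in[0,1]$,

$$E(X,Z;\mu)+2\phi(\mu)\ge\|Z-G\|^2+(2-\tau)e\ge0.\tag{7}$$

The energy is affine in $\mu$, with slope $2\tau\operatorname{tr}(B\Pi)$. We call its zero the *two-point quotient*:
$$\tilde\rho(X,Z)=\frac{\operatorname{tr}(A\Pi)-\|Z\|^2/(2\tau)}{\operatorname{tr}(B\Pi)}.$$
In particular, $\tilde\rho(X,0)=\rho(X)$.

**Lemma 2.** *Suppose that $E(X,Z;\mu)\le0$ for some $\mu\in[0,1]$. Then $\operatorname{tr}(B\Pi)>0$ and $\mu\le\tilde\rho(X,Z)\le\rho_1$. If $\tau\le1/12$, then also*
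$$\operatorname{tr}(B\Pi)\le\tfrac32b,\qquad\rho_1-\rho(X)\le2\big(\rho_1-\tilde\rho(X,Z)\big).$$

**Proof.** Inequality (7) gives $\mu\le\rho_1$ and $E(X,Z;\rho_1)\ge0$. If the latter is strict, the slope is positive. Otherwise (7) at $\rho_1$ forces $e=0$, hence $Z=G=0$, and the slope is $2\tau b>0$. This proves the first assertion.

By (2), $c\le\tau b$, $\|C_\mu X\|\le\tau\sqrt b$ and $\|BX\|\le\sqrt b$. Thus $E\le0$ implies $\|Z\|^2\le2\tau(b+\sqrt b\,\|Z\|)$. For $\tau\le1/12$, this gives $\|Z\|\le\sqrt b/2$ and $\operatorname{tr}(B\Pi)\le3b/2$. Finally, (7) at $\rho_1$ yields
$$3\tau b(\rho_1-\tilde\rho)\ge E(X,Z;\rho_1)\ge(2-\tau)\tau b\,(\rho_1-\rho(X)).\qquad\square$$

The method uses the two-point quotient as its shift, subject to a floor $\sigma$.

---

**Algorithm 1** Intrinsic Riemannian momentum method

**Require:** $\tau\in(0,2)$, $\beta\in[0,1)$, $\sigma\in[0,1]$, $X_0\in St(n,p)$, $H_0=0$.

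For $k=0,1,2,\dots$:

1. If $E(X_k,H_k;\sigma)>0$, set $\mu_k=\sigma$. Otherwise set $\mu_k=\tilde\rho(X_k,H_k)$.
2. Set $G_k=\tau(I-X_kX_k^T)(A-\mu_kB)X_k$ and $Z_k=(1+\beta)G_k-\beta H_k$.
3. Compute the QR decomposition $X_k+Z_k=X_{k+1}R_k$.
4. Set $H_{k+1}=X_kR_k^T-X_{k+1}$.

---

An iteration needs $AX_k$, $BX_k$ and $O(np^2)$ further operations. We write
$$\gamma=1-\beta,\quad V_k=G_k-H_k,\quad P_k=X_kX_k^T,\quad\Pi_k=(X_k+Z_k)X_k^T,\quad E_k(\mu)=E(X_k,H_k;\mu).$$
Let $k_1\le\infty$ be the first index with $E_k(\sigma)\le0$. If $\sigma\le\rho(X_0)$, then $k_1=0$.

**Theorem 1.** *For every $k$,*

$$E_{k+1}(\mu_k)=E_k(\mu_k)-(1-\beta^2)\|V_k\|^2.\tag{8}$$

*For $k\ge k_1$, we have $E_k(\mu_k)=0$, $\ \sigma\le\mu_k\le\mu_{k+1}\le\rho_1$, and*

$$\mu_{k+1}-\mu_k=\frac{(1-\beta^2)\|V_k\|^2}{2\tau\operatorname{tr}(B\Pi_k)}.\tag{9}$$

**Proof.** By (4), $E_{k+1}(\mu)=E(X_k,Z_k;\mu)$. Since $Z_k-G_k=\beta V_k$, identity (8) follows from (6).

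Lemma 2 gives $E_k(\mu_k)=0$ and $\sigma\le\mu_k\le\rho_1$ at $k=k_1$. Whenever these hold, (8) gives $E_{k+1}(\mu_k)\le0$. By Lemma 2, $E_{k+1}$ is then increasing, with its zero in $[\mu_k,\rho_1]$. Hence $E_{k+1}(\sigma)\le0$, and $\mu_{k+1}$ is that zero. This proves (9) and completes the induction. □

## 4. Convergence and Iteration Bounds

Put $\omega=1-\sum_is_i$, where the angles are those between $X_0$ and the matrix $X_*$ belonging to $C_\sigma$.

**Assumption 1.** *We have $\rho_2<\sigma<\rho_1$ and $\omega>0$, and $\xi$ is a number with $0<\xi\le p(\rho_1-\rho_2)/\kappa$.*

By (5), $\xi\le1$.

**Remark 1.** *If $\rho_2<\rho(X_0)<\rho_1$, the choice $\sigma=\rho(X_0)$ satisfies the conditions on $\sigma$ and $\omega$, because $\delta\sum s_i\le e=\phi<\delta$. For $p=1$ and any $\sigma\in(\rho_2,\rho_1)$, we have $\omega=(X_*^TX_0)^2$, so only a hyperplane is excluded.*

While the shift stays at the floor, there is a second monotone quantity. In an ordered eigenbasis of $C=C_\sigma$, define the semidefinite inner product
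$$\langle U,U'\rangle_*=\sum_{i\le p<j}(\nu_i-\nu_j)U_{ij}U'_{ij},$$
with seminorm $|\cdot|_*$. Let $U_0=P_0$, $\ U_{k+1}=\beta U_k+P_k+P_{k+1}$, and
$$F_k=1-\sum_is_i(X_k)+\tfrac12|P_k|_*^2-\tfrac12|U_k|_*^2.$$
Thus $F_0=\omega$.

**Lemma 3.** *For $k<k_1$, we have $\Omega(X_k,V_k)=[C,U_k]$ and $F_{k+1}=F_k+\frac12(1-\beta^2)|U_k|_*^2$.*

**Proof.** The first identity holds at $k=0$, since $V_0=G_0$. Assume it at $k$, and put $\Gamma=P_k+\beta U_k=U_{k+1}-P_{k+1}$. Then
$$\Omega(X_k,Z_k)=[C,\Gamma]=-\Omega(X_{k+1},H_{k+1}),$$
which gives the first identity at $k+1$ if $k+1<k_1$.

If $Z$ is horizontal at $X$ and $\Omega(X,Z)=[C,U]$, then
$$\langle P_*X,Z\rangle=\tfrac12\langle[P_*,P],[C,U]\rangle=\langle P,U\rangle_*.$$
Computing $\operatorname{tr}(P_*\Pi_k)$ from both sides of (4) therefore gives
$$\operatorname{tr}(P_*P_{k+1})-\operatorname{tr}(P_*P_k)=\langle P_k+P_{k+1},\Gamma\rangle_*=\tfrac12\big(|U_{k+1}|_*^2-|P_{k+1}|_*^2-\beta^2|U_k|_*^2+|P_k|_*^2\big).$$
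As $\operatorname{tr}(P_*P)=p-\sum s_i$, this is the second identity. □

**Theorem 2.** *(i) For every $X_0$ and every $\sigma\le\rho(X_0)$, the Riemannian gradient of $\rho$ at $X_k$ tends to zero.*

*(ii) Under Assumption 1, the range of $X_k$ converges to the optimal subspace of (1).*

*(iii) If, in addition, $\tau=2/(1+\xi)$ and $\beta=q^2$, with $q$ given by (3), then*
$$\limsup_{k\to\infty}\,(\rho_1-\rho(X_k))^{1/k}\le q^2.$$

**Proof.** If $k_1=\infty$, then (7) and (8) give $V_k\to0$. If $k_1<\infty$, then (7) shows that $V_k$, and hence $\Pi_k$, is bounded, so (9) gives $V_k\to0$. In both cases $\mu_k$ has a limit $\mu_\infty$.

Put $J_k=\Omega(X_k,Z_k)$. By (4),
$$2J_k=\Omega(X_k,G_k+\beta V_k)-\Omega(X_{k+1},G_{k+1}-V_{k+1})=[C_{\mu_k},P_k-P_{k+1}]+o(1).$$
The singular values of $Z_k$ are the tangents of the angles between consecutive ranges, so $\|P_k-P_{k+1}\|\le\|J_k\|$. The commutator thus has norm at most $\tau\|J_k\|$. Since $\tau<2$, we obtain $Z_k\to0$ and $G_k\to0$.

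If $k_1<\infty$, then $E_k(\mu_k)=0$ and (6) also give $\rho(X_k)-\mu_k\to0$. The Riemannian gradient equals $2b^{-1}(I-P)(A-\rho(X)B)X$, so (i) follows.

Now let Assumption 1 hold, and suppose that $k_1=\infty$. Any limit point $P$ of $P_k$ commutes with $C_\sigma$. Since $\delta(\sigma)>0$, it commutes with $P_*$, so $|P|_*=0$ and $\sum s_i$ is an integer. The inequality $F_k\ge\omega>0$ forces $P=P_*$. Then $E_k(\sigma)\to-2\phi(\sigma)<0$, a contradiction.

Hence $k_1<\infty$, and every limit subspace is invariant under $C_{\mu_\infty}$, with eigenvalue sum zero. Since $\psi(\mu_\infty)<0$, it is the unique dominant subspace and $\mu_\infty=\rho_1$. This proves (ii).

For (iii), note that the iteration defines a smooth map on pairs of subspaces near the optimal pair. The function $\rho_1-\tilde\rho$ is nonnegative there and vanishes at that pair, so it is of second order. Take $X_*$ for $\mu=\rho_1$, complete it by eigenvectors $X_\perp$, and represent subspaces as ranges of $X_*+X_\perp Y$. The linearized iteration is
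$$(Y_{k+1})_{ji}=(1+\beta)(1-\nu_i+\nu_j)(Y_k)_{ji}-\beta(Y_{k-1})_{ji},\qquad i\le p<j.$$
By (5), $\nu_i-\nu_j\in[\tau\xi,\tau]$. Hence $|1-\nu_i+\nu_j|\le(1-\xi)/(1+\xi)=2q/(1+q^2)$, and every characteristic root has modulus $q$. The root convergence factor at a fixed point is at most the spectral radius of the derivative [21, Section 10.1]. As $\rho_1-\rho(X_k)=O(\|Y_k\|^2)$, (iii) follows. □

Theorem 2 does not bound the transient. For that purpose we fix $\tau=1/32$ in the rest of this section and put

$$m(\Delta)=\big\lceil202\,(1/\gamma+\gamma/\Delta)\big\rceil.$$

The next lemma limits the time for which the velocities $V_k$ can remain small.

**Lemma 4.** *Fix $X_*\in St(n,p)$ and $L$ consecutive indices at which $X_*^TX_k$ is invertible. Put $T_k=X_*(X_k^TX_*)^{-1}-X_k$. Let $Q_k$ be quadratic forms on the horizontal matrices at $X_k$ such that*

$$Q_k(Z)\ge\tfrac12\|Z\|^2+\sum_i|t_i|^2,\quad\text{where }t_1,\dots,t_p\text{ are the eigenvalues of }T_k^TZ.\tag{10}$$

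*Suppose that $\Lambda,\Delta>0$ and numbers $r_k\ge Q_k(V_k)$ satisfy, on these indices,*

*(a) $Q_k(G_k)+r_k\le1/8$ and $r_k\le3\Lambda$;*

*(b) $\langle T_k,G_k\rangle-2Q_k(G_k)\ge\Lambda/6-r_k$;*

*(c) $\langle T_k,V_k\rangle^2\le4\Lambda r_k/\Delta$;*

*(d) $\sum_kr_k\le5\Lambda/\gamma$.*

*Then $L<m(\Delta)$.*

**Proof.** Put $y_k=|\det X_*^TX_k|$. For horizontal $Z$ we have $I+T_k^TZ=(X_k+T_k)^T(X_k+Z)$. Therefore
$$|\det(I+T_k^TZ_k)|=\frac{y_{k+1}}{y_k}\det R_k,\qquad|\det(I+T_{k+1}^TH_{k+1})|=\frac{y_k}{y_{k+1}}\det R_k.$$
The product of these two numbers is $\det(I+Z_k^TZ_k)\le\exp\|Z_k\|^2$.

Both $Q_k(Z_k)$ and $Q_k(H_k)$ are at most $2Q_k(G_k)+2r_k\le1/4$. Moreover, $\log|1+t|\ge\operatorname{Re}t-|t|^2$ for $|t|\le1/2$. Using (10) and $\|H_{k+1}\|=\|Z_k\|$, we get
$$\langle T_k,Z_k\rangle+\langle T_{k+1},H_{k+1}\rangle\le Q_k(Z_k)+Q_{k+1}(H_{k+1}).$$
With $\zeta_k=\langle T_k,V_k\rangle$, hypothesis (b) turns this into
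$$\Lambda/3\le3r_k+3r_{k+1}+\zeta_{k+1}-\zeta_k+\gamma\zeta_k.$$
Sum these $L-1$ inequalities. By (a), (c), (d) and the Cauchy–Schwarz inequality,
$$\frac{L-1}3\le\frac{30}\gamma+\frac7{\sqrt\Delta}+\sqrt{\frac{20(L-1)\gamma}\Delta}\le\frac{30}\gamma+\frac7{\sqrt\Delta}+\frac{L-1}6+\frac{30\gamma}\Delta.$$
Since $2/\sqrt\Delta\le1/\gamma+\gamma/\Delta$, it follows that $L-1\le201(1/\gamma+\gamma/\Delta)$. □

We first bound the time spent at the floor. No gap is needed for this.

**Lemma 5.** *Let $0\le\sigma<\rho_1$, $\ \omega>0$ and $0<\Delta\le\max\{\delta(\sigma),\phi(\sigma)\}$. Then*
$$k_1\le m(\Delta)\Big\lceil\log_2\frac\kappa{\omega(\rho_1-\sigma)}\Big\rceil.$$

**Proof.** All spectral quantities refer to $C=C_\sigma$. For $k<k_1$, the numbers $\mathcal E_k=E_k(\sigma)+2\phi$ are nonincreasing and exceed $2\phi$. By (6) and (7),

$$\|V_k\|^2+(2-\tau)e_k\le\mathcal E_k\le\|V_k\|^2+2e_k.\tag{11}$$

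*Step 1: the angles.* Fix $k<k_1$ and omit the index. After multiplying $X$ and its horizontal matrices on the right by one orthogonal matrix, we may write the columns of $X$ as $x_i=\cos\theta_i\,a_i+\sin\theta_i\,d_i$. Here the $a_i$ form an orthonormal basis of the range of $X_*$. The $d_i$, needed only when $\theta_i>0$, are orthonormal and orthogonal to that range.

The matrices $a_id_i^T$ are mutually orthogonal for $\langle\cdot,\cdot\rangle_*$. With $\delta_i=|a_id_i^T|_*^2=a_i^TCa_i-d_i^TCd_i\le\tau$, we have
$$e=\sum s_i\delta_i,\qquad|P|_*^2=\sum s_i(1-s_i)\delta_i.$$
Consequently $e\le\mathcal E\le\mathcal E_0=2e_0\le2\tau$ and $F\le1$. Also, for every $i$,
$$F+\tfrac12|U|_*^2+\Big(1-\frac\tau2\Big)\sum_{l\ne i}s_l\le\Big(1+\frac\tau2\Big)(1-s_i).$$
By Lemma 3, $F\ge\omega>0$. Hence $\chi=\min_i(1-s_i)$ is positive, and

$$|U|_*^2/\chi\le\min\{3,\ 2|U|_*^2/F\},\qquad\tan\theta_i\tan\theta_l\le\frac{2+\tau}{2-\tau}\le\frac32\quad(i\ne l).\tag{12}$$

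*Step 2: the quadratic form.* The columns of $T$ are $\tan\theta_i\,n_i$, where the vectors $n_i=\sin\theta_i\,a_i-\cos\theta_i\,d_i$ with $\theta_i>0$ are orthonormal. If $z_l$ are the columns of $Z$, then $T^TZ$ has the same eigenvalues as the matrix with entries $(\tan\theta_i\tan\theta_l)^{1/2}n_i^Tz_l$. By Schur's inequality and (12), condition (10) holds for
$$Q(Z)=2\|Z\|^2+\sum_i\alpha_i(Z)^2,\qquad\alpha_i(Z)=(T^TZ)_{ii}.$$
If $\Omega(X,Z)=[C,U']$, then
$$\alpha_i(Z)=\tan\theta_i\;n_i^T[C,U']x_i=\tan\theta_i\,\langle a_id_i^T,U'\rangle_*.$$

Taking $U'=P$ gives $\alpha_i(G)=s_i\delta_i$. Thus $\langle T,G\rangle=e$ and $Q(G)\le2\tau e+e^2\le e/8$. Taking $U'=U$ gives
$$\Big(\sum_i|\alpha_i(V)|\Big)^2\le|U|_*^2\sum_i\delta_i\tan^2\theta_i\le e|U|_*^2/\chi.$$
So $r=2\|V\|^2+e|U|_*^2/\chi$ bounds both $Q(V)$ and $\langle T,V\rangle^2$. By (11) and (12), $Q(G)+r\le2\mathcal E\le1/8$.

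If $e<\delta/2$, Lemma 1 gives $\|T\|^2\le2e/\delta$, and hence $\delta\langle T,V\rangle^2\le er$. If $e\ge\delta/2$, then $\delta\langle T,V\rangle^2\le2er$. Since also $\phi\le\mathcal E$, we conclude that $\Delta\langle T,V\rangle^2\le2\mathcal Er$.

*Step 3: halving.* Put $m=m(\Delta)$ and let $j+m<k_1$. We claim that $\mathcal E_{j+m}/F_{j+m}\le\frac12\mathcal E_j/F_j$. Otherwise $\mathcal E_{j+m}>\mathcal E_j/2$ and $F_{j+m}<2F_j$. Consider the indices $j\le k<j+m$, with $\Lambda=\mathcal E_j$.

Step 2 gives (a) and (c) of Lemma 4. Hypothesis (b) follows from
$$\langle T_k,G_k\rangle-2Q_k(G_k)\ge\tfrac34e_k\ge\tfrac38(\mathcal E_k-\|V_k\|^2).$$
By (8) and Lemma 3, $\sum\|V_k\|^2\le\Lambda/(2\gamma)$ and $\sum|U_k|_*^2\le2F_j/\gamma$. Together with (12), these give (d). This contradicts Lemma 4 and proves the claim.

Thus $lm<k_1$ implies $2\phi<\mathcal E_{lm}\le2^{-l}\cdot2\tau/\omega$. The lemma follows from (5). □

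After time $k_1$, the shift is updated at every step, and the eigenvectors of $C_{\mu_k}$ move with it. We measure progress by the decreasing function
$$\Phi(\mu)=\frac{\phi(\mu)}{\mu-\rho_2},\qquad\rho_2<\mu\le\rho_1.$$
The next lemma shows that the matrix undergoes only a small *relative* perturbation until $\Phi$ has dropped by a constant factor. No factor of $\kappa$ enters this estimate.

For symmetric $D$, let $\hat D$ be its additive compound on $\bigwedge^p\mathbb R^n$. Its eigenvalues are the sums of $p$ eigenvalues of $D$ with distinct indices. The exterior product $\hat x$ of the columns of $X$ is a unit vector, and $|\hat x_*^T\hat x|=y$. Differentiating $\det(X^T(I+tD)X)$ and $\det(X_*^T(I+tD)X)$ at $t=0$ gives

$$\hat x^T\hat D\hat x=\operatorname{tr}(X^TDX),\qquad|\hat x_*^T\hat D\hat x|=y\,\big|\operatorname{tr}\big((X+T)^TDX\big)\big|,\tag{13}$$

where the second identity assumes $y>0$ and $T=X_*(X^TX_*)^{-1}-X$. For $p=1$, the hats may be dropped.

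**Lemma 6.** *Let $\rho_2<\mu<\rho_1$ and $C=C_\mu$. Put*
$$h=\frac{\tau\operatorname{tr}(X_*^TBX_*)}{\phi(\mu)}+\frac1{\mu-\rho_2},\qquad\mu^+=\mu+\frac1{20h}.$$
*Then $\mu^+<\rho_1$ and $\Phi(\mu^+)\le\exp(-1/22)\,\Phi(\mu)$. Moreover, for every $X\in St(n,p)$, the number $N=2\phi y^2-c$ satisfies*

$$N>0,\qquad N\ge\phi y^2,\qquad\tau b\le2hN,\qquad\|G\|^2\le2\tau N.\tag{14}$$

**Proof.** The two largest eigenvalues of $\hat C$ are $\phi>0$ and $\psi<0$. Put $d=\mu-\rho_2$ and $b_*=\tau\hat x_*^T\hat B\hat x_*\le h\phi$. For $w\perp\hat x_*$, put $n_w=-w^T\hat Cw$ and $b_w=\tau w^T\hat Bw$.

The second eigenvalue of $\hat C+d\tau\hat B=\hat C_{\rho_2}$ is zero. Hence this matrix is not positive definite on the plane spanned by $\hat x_*$ and a nonzero $w$. Its determinant on that plane is therefore nonpositive, which gives
$$(\phi+db_*)(db_w-n_w)\le d^2b_*b_w.$$
This simplifies to $b_w\le hn_w$.

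Write $\pm\hat x=y\hat x_*+w$. Then $N=\phi y^2+n_w>0$ and $\tau b\le2y^2b_*+2b_w\le2hN$. By Lemma 1 and $\delta\ge\phi$,
$$2N-\|G\|^2/\tau\ge e+\delta\sum s_i^2+4\phi y^2-2\phi\ge\phi\Big[\sum(s_i+s_i^2)+4\prod(1-s_i)-2\Big].$$
We show that the bracket is nonnegative.

- If all $s_i\le2/3$, use $s_i+s_i^2\ge-\log(1-s_i)$ and $t+4\exp(-t)\ge1+\log4$.
- Otherwise, say $s_1=1-\alpha$ with $\alpha<1/3$, and put $z=\min\{1,\sum_{i\ge2}s_i\}$. The bracket is at least $-3\alpha+z+4\alpha(1-z)=\alpha(1-z)+(1-3\alpha)z\ge0$.

This proves (14).

Finally, put $t=1/(20h)$. Then $\phi(\mu^+)\ge\phi-tb_*>0$, so $\mu^+<\rho_1$. For any unit vector $a\hat x_*+w$ with $w\perp\hat x_*$, the quadratic form of $\hat C_{\mu^+}$ is at most
$$a^2(\phi-tb_*)-n_w+2|a|\sqrt{tb_*n_w/20}\le\phi-\tfrac{19}{20}tb_*.$$
Also $\log(1+t/d)\ge\frac{19}{20}t/d$, because $t/d\le1/20$. Hence
$$\log\Phi(\mu^+)-\log\Phi(\mu)\le-\tfrac{19}{20}th=-\tfrac{19}{400}<-\tfrac1{22}.\qquad\square$$

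We can now prove the main result.

**Theorem 3.** *Suppose that Assumption 1 holds. Let $\tau=1/32$, $\ \beta\in[0,1)$ and $m=m(\xi/32)$. Then*
$$k_1\le m\Big\lceil\log_2\frac\kappa{\omega(\rho_1-\sigma)}\Big\rceil,$$
*and $k_1=0$ if $\rho(X_0)\ge\sigma$. For all $k\ge k_1$, we have $\rho_1-\rho(X_k)\le2(\rho_1-\mu_k)$ and*

$$\frac{\rho_1-\mu_k}{\mu_k-\rho_2}\le\kappa\,\exp\Big(-\frac1{22}\Big\lfloor\frac{k-k_1}m\Big\rfloor\Big)\,\frac{\rho_1-\sigma}{\sigma-\rho_2}.\tag{15}$$

*For $\beta=1-\sqrt{\xi/32}$, we have $m=\lceil404\sqrt{32/\xi}\,\rceil=O(\xi^{-1/2})$.*

**Proof.** The bound on $k_1$ follows from Lemma 5 and (5). The bound on $\rho(X_k)$ follows from Lemma 2. By (5) and Theorem 1, it remains to prove that

$$\Phi(\mu_{j+m})\le\exp(-1/22)\,\Phi(\mu_j)\qquad(j\ge k_1).\tag{16}$$

This is trivial if $\mu_j=\rho_1$. Otherwise, let $C,X_*,\phi,\delta,h,\mu^+$ refer to $\mu=\mu_j$. By Lemma 6, it suffices to show that $\mu_{j+m}>\mu^+$. Suppose not. We verify the hypotheses of Lemma 4 for $j\le k<j+m$, with $\Lambda=\phi$ and $\Delta=\xi/32\le\delta$.

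Fix such a $k$, and evaluate $y,b,c,e,G,N$ at $X_k$ with the fixed matrix $C$. Write $C_{\mu_k}=C-D$, where $D=\tau(\mu_k-\mu_j)B$. Then $0\preceq D\preceq\tau I$. By (14) and the definition of $h$,

$$\operatorname{tr}(X_k^TDX_k)\le N/10,\qquad\operatorname{tr}(X_*^TDX_*)\le\phi/20.\tag{17}$$

It follows that
$$\|G_k\|\le\|G\|+\|DX_k\|\le\sqrt{2\tau N}+\sqrt{\tau N/10}\le\sqrt{3\tau N}.$$
Put $c_k=\operatorname{tr}(X_k^TC_{\mu_k}X_k)\le c$. The equation $E_k(\mu_k)=0$ reads $\|V_k\|^2=\|G_k\|^2+2c_k$. Therefore
$$\|V_k\|^2+(2-3\tau)N\le4\phi y^2.$$
Since $N>0$, we have $y>0$. Using $N\ge\phi y^2$ and $\tau=1/32$, we obtain

$$N\le2.1\,\phi y^2,\qquad\|V_k\|^2\le2.1\,\phi y^2,\qquad\|G_k\|^2\le0.2\,\phi y^2.\tag{18}$$

Now $\|T_k\|^2=\sum\tan^2\theta_i\le y^{-2}-1$, so $Q_k(Z)=\|Z\|^2/y^2$ satisfies (10). Take $r_k=Q_k(V_k)$.

(a) This follows from (18) and $\phi\le\delta\le1/32$.

(b) We have $\operatorname{tr}((X_k+T_k)^TCX_k)=\phi$. By (13), (17), (18) and the Cauchy–Schwarz inequality for $\hat D\succeq0$,
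$$\big|\operatorname{tr}((X_k+T_k)^TDX_k)\big|\le y^{-1}\sqrt{\phi N/200}\le0.11\,\phi.$$
Thus $\langle T_k,G_k\rangle\ge0.89\phi-c_k$. Since $c_k\le\|V_k\|^2/2\le r_k$, we get
$$\langle T_k,G_k\rangle-2Q_k(G_k)\ge0.49\phi-r_k.$$

(c) By (18), $e=\phi+N-2\phi y^2\le1.1\phi$. By Lemma 1, $1-y^2\le\sum s_i\le e/\delta$. Hence
$$\langle T_k,V_k\rangle^2\le(1-y^2)r_k\le1.1\,\phi r_k/\delta.$$

(d) Since $E(X_k,Z_k;\mu_k)\le0$, Lemma 2, (14) and (18) give
$$2\tau\operatorname{tr}(B\Pi_k)\le3\tau b\le6hN\le13h\phi y^2.$$
By (9), $\mu_{k+1}-\mu_k\ge\gamma r_k/(13h\phi)$. These increments sum to at most $1/(20h)$, so $\sum r_k\le\phi/\gamma$.

All the hypotheses hold on $m$ consecutive indices, contradicting Lemma 4. This proves (16). □

**Remark 2.** *For $\beta=0$, Theorem 3 gives $m=O(1/\xi)$, the unaccelerated order. We have not optimized the constants.*

## 5. Application to Preconditioned Eigenvalue Problems

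### 5.1. The Smallest Eigenvalue of a Definite Pencil

Let $S,M,K$ be symmetric positive definite with $\kappa^{-1}K\preceq S\preceq K$. No commutativity is assumed. Let $\lambda_1<\lambda_2$ be the two smallest eigenvalues of $Su=\lambda Mu$, put $\lambda(u)=u^TSu/u^TMu$, and let $0<\ell\le\lambda_1$. Take $p=1$ and
$$x=K^{1/2}u,\qquad A=\ell K^{-1/2}MK^{-1/2},\qquad B=K^{-1/2}SK^{-1/2}.$$
Then (2) holds, $\rho(x)=\ell/\lambda(u)$, and $\rho_i=\ell/\lambda_i$.

No matrix square root is computed. In the original variables, with $\|u_0\|_K=1$, Steps 2–4 become
$$f_k=\tau(\ell M-\mu_kS)u_k,\qquad z_k=(1+\beta)\big(K^{-1}f_k-(u_k^Tf_k)u_k\big)-\beta h_k,$$
$$R_k=\sqrt{1+\|z_k\|_K^2},\qquad u_{k+1}=(u_k+z_k)/R_k,\qquad h_{k+1}=R_ku_k-u_{k+1}.$$
Given $Ku_0$, the vectors $Ku_k$ and $Kh_k$ are updated by the same linear combinations. Each iteration thus applies $S$, $M$ and $K^{-1}$ once.

By a *random start* we mean the normalization of $K^{-1}z$, with $z$ standard Gaussian. Put $\bar n=n\operatorname{cond}(K)$. Then $\omega$ is at least $1/\operatorname{cond}(K)$ times the squared cosine between $z$ and a fixed vector. That squared cosine is below $t$ with probability at most $\sqrt{nt}$. Hence

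$$\Pr(\omega<\vartheta^2/\bar n)\le\vartheta\qquad(0<\vartheta<1).\tag{19}$$

**Corollary 1.** *Let $\lambda_1<\bar\lambda<\lambda_2$ and $0<\xi\le\frac\ell{\lambda_1}\cdot\frac{1-\lambda_1/\lambda_2}\kappa$. Run Algorithm 1 with $\sigma=\ell/\bar\lambda$, $\ \tau=1/32$ and $\beta=1-\sqrt{\xi/32}$, and put $\tilde\lambda_k=\ell/\mu_k$. For every $u_0$ outside one hyperplane, $k_1$ obeys the bound of Theorem 3. For $k\ge k_1$,*
$$\frac{\tilde\lambda_k-\lambda_1}{\lambda_2-\tilde\lambda_k}\le\kappa\exp\Big(-\frac1{22}\Big\lfloor\frac{k-k_1}m\Big\rfloor\Big)\frac{\bar\lambda-\lambda_1}{\lambda_2-\bar\lambda},\qquad1-\frac{\lambda_1}{\lambda(u_k)}\le2\Big(1-\frac{\lambda_1}{\tilde\lambda_k}\Big),$$
*where $m=O(\xi^{-1/2})$. In particular:*

*(i) If $\lambda_1<\lambda(u_0)<\lambda_2$, one may take $\bar\lambda=\lambda(u_0)$, and then $k_1=0$.*

*(ii) For a random start, $k_1=O\big(\xi^{-1/2}\log\frac{\bar n\kappa}{\vartheta(\rho_1-\sigma)}\big)$ with probability at least $1-\vartheta$.*

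**Proof.** For $\mu=\ell/\lambda$, we have
$$\frac{\rho_1-\mu}{\mu-\rho_2}=\frac{\lambda_2}{\lambda_1}\cdot\frac{\lambda-\lambda_1}{\lambda_2-\lambda}.$$
Apply Theorem 3, Remark 1 and (19). □

The bound in case (i) does not depend on $n$ or on the largest eigenvalue. With $\ell=\lambda_1$ and the largest admissible $\xi$, the number $q$ in Theorem 2(iii) is exactly the factor in [4].

### 5.2. Finding a Floor

If neither a suitable start nor a number $\bar\lambda$ is available, a few preliminary runs supply the floor.

**Corollary 2.** *Let $p=1$, $\ 0<g\le\rho_1-\rho_2$ and $0<\vartheta<1$. Bisection with Algorithm 1 finds a floor $\sigma\in[\rho_2+g/4,\ \rho_1-g/4]$ with probability at least $1-\vartheta$. It uses*
$$O\Big(\sqrt{\frac\kappa g}\,\log\frac2g\,\log\frac{\bar n\kappa}{g\vartheta}\Big)$$
*iterations in total.*

**Proof.** Put $\xi=g/\kappa$ and $r=\lceil\log_2(4/g)\rceil$, and choose $\tau,\beta$ as in Corollary 1. Bisect $[\sigma_-,\sigma_+]=[0,1]$ a total of $r$ times. At each midpoint $\sigma$, run the method from a fresh random start for
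$$m(\xi/128)\,\big\lceil\log_2\big(4\kappa\bar nr^2/(g\vartheta^2)\big)\big\rceil$$
iterations. Set $\sigma_-=\sigma$ if $E_k(\sigma)\le0$ occurs, and set $\sigma_+=\sigma$ otherwise.

By Lemma 2, the first outcome implies $\sigma\le\rho_1$. If $\sigma\le\rho_1-g/4$, then $\phi(\sigma)\ge\xi/128$. Lemma 5 and (19) then show that the first outcome has probability at least $1-\vartheta/r$.

Thus, with probability at least $1-\vartheta$, we have $\sigma_-\le\rho_1<\sigma_++g/4$ throughout. At the end $\sigma_+-\sigma_-\le g/4$, and $\sigma=\sigma_--g/4$ lies in the required interval. □

## 6. Conclusions

The inverse QR retraction assigns the same energy to a step at both of its ends. Choosing the shift at which this energy vanishes gives a monotone quotient for a momentum method. With tuned parameters, the resulting three-term recurrence has a square-root rate from every start above the second critical value. For one column and a floor in the gap, it has this rate from almost every start, for any positive definite preconditioner.

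The results concern Algorithm 1 in exact arithmetic. They do not establish a rate for LOBPCG or for the algorithms of [1]. The sharp asymptotic factor and the nonasymptotic bound use different step lengths. For $p>1$, Assumption 1 does not cover typical random starts, and (1) is not the block generalized eigenvalue problem. That problem calls for a matrix-valued shift, which we leave open.
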